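# MULTIPLY ROBUST NONPARAMETRIC MULTIPLE IMPUTATION FOR A CLASS OF ANALYSES, WITH A SHARP CONDITION ON THE DONORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multiply robust nonparametric multiple imputation fills each missing value with that of a respondent, and was developed for the population mean. We propose a donor procedure that serves an infinite class of analyses at once. The class, for example a Vapnik–Chervonenkis (VC) class of functions of the outcome and the covariates, is fixed before imputation. We assume missingness at random, response probabilities bounded away from zero, moment and model-fitting conditions, and a tail condition on a density ratio. No smoothness is assumed. If one propensity score model is correct, the pooled estimator attains the nonparametric efficiency bound uniformly over the class, for any fixed number of imputations. With two or more imputations, Rubin's variance estimator has a limit law with the correct mean. A correct outcome model gives the same conclusions for the functions whose conditional means it specifies. The tail condition holds automatically for the mean. It is necessary if donor imputation of any kind is to be efficient over every bounded VC class.

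**Key words and phrases:** Donor imputation, empirical process, missing data, multiple robustness, Rubin's rule, semiparametric efficiency.

## 1. Introduction

A file with missing values is often completed once and then passed to many users, who estimate means, quantiles, domain parameters and regression coefficients from it. Donor imputation is popular for this purpose because every imputed value has actually been observed. Multiple imputation (Rubin (1987)) adds a simple variance formula. That formula can fail when the analysis and the imputation rest on different assumptions; see Meng (1994) and Robins and Wang (2000).

The imputer's own assumptions may also be wrong. Long, Hsu and Li (2012) chose donors by matching on a fitted outcome regression and a fitted propensity score, so that one correct model suffices for consistency. Multiply robust estimators admit several models of each kind; see Han and Wang (2013), Chan and Yam (2014) and Han (2014). Chen and Haziza (2019) joined the two ideas. Their main theorem states that the imputed mean is asymptotically normal if one working model is correct. It requires the number of imputations to diverge and the scores to have a positive continuous density on a compact set. They obtain efficiency when a model of each kind is correct, and they support Rubin's formula by simulation. Their result does not carry over to analyses that involve the covariates, as we illustrate in Section 2.

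Other work addresses some of these points. Yang and Zhang (2023) treat multiply robust matching for average and quantile effects, using a bias correction and a replication variance. Wang and Chen (2009) use kernel-weighted donors for general estimating equations, under smoothness conditions. Han and Ding (2026) show that sieve regression imputation is efficient under a condition on a product of approximation errors. Dagdoug and Haziza (2026) adjust imputed values to reproduce a cross-fitted augmented inverse probability weighted (AIPW) estimate. The last two papers concern a mean or a contrast of means, and they do not restrict imputed values to those of donors. Outside imputation, Bickel and Ritov (2003) and Cho et al. (2023) study a single estimated distribution that is efficient for many functionals.

In this study, we strengthen the theorem of Chen and Haziza (2019) by selecting the donors differently. We assume missingness at random, a propensity score bounded away from zero, moment and model-fitting conditions, and a tail condition on the density ratio $\kappa$ defined in (2.3). We then obtain the following.

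1. The asymptotic expansion holds uniformly over a prespecified class of functions with a finite uniform entropy integral. One correct propensity score model protects the whole class, and a correct outcome model protects the functions that it describes.
2. The influence function is the nonparametric efficient one, although only one model is correct and the other regression function may be merely measurable.
3. The number $L$ of imputations is fixed. For $L\ge2$, we derive the joint limit of the point estimator and Rubin's variance estimator.
4. For bounded classes, the tail condition is $\Pr(\kappa>t\mid R=0)=o(t^{-1/2})$, where $R=0$ indicates nonresponse. For every law that violates it, there is a VC class on which no donor method has the efficient expansion.

For the mean, the tail condition is automatic and no density assumption remains.

Several ingredients are borrowed. Our targets are AIPW estimators (Robins, Rotnitzky and Zhao (1994)) with cross-fitting, and their efficiency follows from the usual product-rate argument (Chernozhukov et al. (2018)). Imputing so as to meet finitely many targets is the idea of calibrated and balanced imputation; see Beaumont (2005), Chauvet, Deville and Haziza (2011) and Hasler and Tillé (2016). Balance over an infinite class appears in Hirshberg and Wager (2021) for weights and in Mendelson (2011) for signs. What we add is that real donors can reproduce an infinite family of multiply robust targets with error $o_p(n^{-1/2})$, together with the exact condition under which they can.

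Section 2 introduces the notation, and Section 3 describes the procedure. Section 4 gives its asymptotic properties, and Section 5 gives the lower bounds. The regularity conditions and the proofs are in the Appendix.

## 2. Basic Setup

Let $(X_i,Y_i,R_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,R)$. The vector $X\in\mathbb R^d$ is always observed, and the real variable $Y$ is observed when $R=1$. We assume that
$$\Pr(R=1\mid X,Y)=p(X)\ge c>0,\tag{2.1}$$
where $c$ need not be known. The sets of respondents and nonrespondents are $s_r$ and $s_m$, with sizes $n_r$ and $n_m$. We write $P$ for expectation, $P_n$ for the sample average, and $\|\cdot\|$ for the $L_2(P)$ norm.

Let $Z=z(X)$ collect the covariates that enter the analyses. It may be all of $X$, or a constant if only the distribution of $Y$ matters. The parameters are $Pg=E\{g(Z,Y)\}$, for $g$ in a countable class $\mathcal G$ that contains the constant $1$ and has envelope $G$. Chen and Haziza (2019) consider $\mathcal G=\{1,y\}$. Define
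$$m_g(X)=E\{g(Z,Y)\mid X\},\qquad e_g=g-m_g,\qquad \phi_g=m_g+\frac Rp\,e_g .$$
The efficient influence function of $Pg$ in the nonparametric model is $\phi_g-Pg$, and it is unchanged if $p$ is known or parametric (Robins, Rotnitzky and Zhao (1994); Hahn (1998)). Its variance is
$$\sigma_g^2=\operatorname{var}(g)+\tau_g^2,\qquad \tau_g^2=P\left(\frac{1-p}{p}\,e_g^2\right).\tag{2.2}$$

The imputer has $J$ propensity score models, with fits $\hat p^1,\ldots,\hat p^J$, and $K$ outcome models. Both numbers are fixed, and either may be zero. The $k$th outcome model supplies estimates $\hat m^k_g$ of $m_g$ for $g$ in a subclass $\mathcal G_k\subset\mathcal G$. A model for $E(Y\mid X)$ does this for $g=y$ and, more generally, for $g=h(z)y$. A model for the conditional distribution does it for every $g$.

Define the *protected class* $\mathcal G^*$ to be $\mathcal G$ if some propensity score model is correct. Otherwise, $\mathcal G^*$ is the union of the $\mathcal G_k$ over the correct outcome models.

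A *donor matrix* is an array $w=(w_{ij}:i\in s_m,\ j\in s_r)$ with nonnegative entries and unit row sums. It defines
$$\nu^wf=\frac1n\sum_{i\in s_m}\sum_{j\in s_r}w_{ij}f(Z_i,Y_j),\qquad P^wf=P_n(Rf)+\nu^wf .$$
If all entries are zero or one, we call $w$ an *assignment*, and $P^w$ is the empirical distribution of a completed file. Pooled and fractional donor estimators also have the form $P^wg$.

Matching on scores need not protect joint analyses. Suppose that a centered covariate $X_3$ is independent of the vector formed by $R$ and the other covariates, and is left out of all working models. A recipient's imputed value is then independent of its own $X_3$. The completed-data average of $X_3Y$ therefore has expectation $E(RX_3Y)$, rather than $E(X_3Y)$, even if a propensity score model is correct.

Finally, we need to measure how scarce suitable donors are. Let $P_0$ be the law of $(Z,Y)$ given $R=0$, let $\Lambda$ be the law of $Z$ given $R=0$, and let $F$ be the law of $Y$ given $R=1$. When the density exists, put
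$$\kappa=\frac{dP_0}{d(\Lambda\otimes F)}.\tag{2.3}$$
Thus $\kappa(z,y)$ is large when recipients at $z$ need the value $y$ much more often than respondents supply it. For bounded $G$, our condition on the donors is
$$t^{1/2}P_0(\kappa>t)\to0\quad\text{as }t\to\infty.\tag{2.4}$$

## 3. Proposed Method

Let
$$\mathcal H=\{gg':g,g'\in\mathcal G\}\cup\{G^2 1(G>M):M=1,2,\ldots\}.$$
This class serves to control the second moments of the completed files. The procedure has six steps.

**(Step 1).** Split the sample into two halves by index, and fit every working model on each half. On each half, also compute histogram estimates on a grid of cubes with side $n^{-1/(2d)}$. Here $\hat m^0_g(x)$ is the average of $g(Z_j,Y_j)$ over the respondents in the cube of $x$, or zero if there are none. Similarly, $\hat p^0(x)$ is the response rate in that cube, or one if the cube has fewer than $(\log n)^2$ units. In all sample averages below, each unit uses the fits from the other half.

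**(Step 2).** Screen the models by cumulative residuals, as in Stute (1997). Retain propensity score model $j$, or outcome model $k$, if, respectively,
$$\sup_{x\in\mathbb Q^d}\big|P_n\{(R-\hat p^j)1(X\le x)\}\big|\quad\text{or}\quad\sup_{g\in\mathcal G_k,\ x\in\mathbb Q^d}\big|P_n\{R(g-\hat m^k_g)1(X\le x)\}\big|$$
is at most $n^{-1/2}\log n$. Let $\hat p$ be the first retained propensity score fit, or $\hat p^0$ if there is none. Let $\hat m_g$ come from the first retained outcome model with $g\in\mathcal G_k$, or equal $\hat m_g^0$ if there is none. Define $\hat{\mathcal G}$ like $\mathcal G^*$, with "retained" in place of "correct."

**(Step 3).** Draw independent standard normal variables $\xi_i^{(l)}$, for $i\le n$ and $l\le L$. Put $\zeta_i^{(l)}=\{L/(L+1)\}^{1/2}(\xi_i^{(l)}-\bar\xi_i)$, where $\bar\xi_i$ is the average over $l$. The target for the $l$th file is
$$T_l(g)=P_n\left[\hat m_g+R\,\frac{1+\zeta^{(l)}(1-\hat p)^{1/2}}{\hat p}\,(g-\hat m_g)\right].\tag{3.1}$$

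**(Step 4).** Choose a donor matrix $\hat w^{(l)}$ that minimizes, to within $1/n$, the convex function
$$D_l(w)=n^{1/2}\sup_{g\in\hat{\mathcal G}}|P^wg-T_l(g)|+\sup_{f\in\mathcal H}\big|P^wf-P_n(Rf/\hat p)\big|.\tag{3.2}$$
A supremum over an empty class is zero.

**(Step 5).** Generate $n$ independent assignments. In each, every recipient $i$ independently takes donor $j$ with probability $\hat w_{ij}^{(l)}$. Keep the assignment with the smallest $D_l$, and let $P^{(l)}$ be the empirical distribution of the resulting file.

**(Step 6).** Carry out Steps 4 and 5 for $l=1,\ldots,L$, and release the $L$ files.

If some quantity is undefined, which has vanishing probability under our conditions, impute arbitrarily.

Users need only the completed files. For a function $g$, they compute
$$\hat\mu(g)=\frac1L\sum_{l=1}^LP^{(l)}g,\qquad \hat V(g)=\bar U_L(g)+\left(1+\frac1L\right)B_L(g).\tag{3.3}$$
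Here $n\bar U_L(g)$ is the average of the $L$ completed-data sample variances of $g$, and $B_L(g)$ is the sample variance of $P^{(1)}g,\ldots,P^{(L)}g$.

**Remark 1.** The perturbations in (3.1) sum to zero over $l$. They create between-imputation variance without adding noise to the pooled target. Step 5 is a form of rerandomization (Morgan and Rubin (2012)). Step 4 is a linear program when $\mathcal G$ is finite and a semi-infinite one otherwise. We make no claim about its computational cost for a general class.

## 4. Asymptotic Properties

Conditions (C1)–(C5) are stated in Appendix A. In brief:

- (C1) is (2.1), with a positive probability of nonresponse.
- (C2) requires a finite uniform entropy integral and a square-integrable envelope of the form $G_1(z)+G_2(y)$.
- (C3) and (C4) require that all fits converge, and that correct ones do so at the root-$n$ rate and satisfy boundedness and entropy conditions.
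- (C5) is (2.4), weighted by the envelope when the latter is unbounded.

All limits are taken at a fixed law and with $L$ fixed. Theorem 1 shows that consistency needs no correct model.

**Theorem 1.** *Under* (C1)–(C5), *whether or not any working model is correct,*
$$\max_{l\le L}\ \sup_{g,g'\in\mathcal G}\big|P^{(l)}(gg')-P(gg')\big|\to^p0 .$$
*In particular, $\hat\mu(g)$ is consistent uniformly over $\mathcal G$.*

Theorem 2 is the main result. Let $\bar{\mathcal G}^*$ be the set of pointwise limits of sequences in $\mathcal G^*$.

**Theorem 2.** *Assume* (C1)–(C5), *and suppose that at least one working model is correct.*

*(a) For every $L\ge1$,*
$$\sup_{g\in\bar{\mathcal G}^*}\big|\hat\mu(g)-P_n\phi_g\big|=o_p(n^{-1/2}).\tag{4.1}$$
*Hence $n^{1/2}\{\hat\mu(g)-Pg\}$ converges weakly in $\ell^\infty(\mathcal G^*)$ to a centered Gaussian process with covariance $\operatorname{cov}(\phi_g,\phi_{g'})$.*

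*(b) Let $L\ge2$, and let $g$ lie in the linear span of $\bar{\mathcal G}^*$. Then*
$$\Big(n^{1/2}\{\hat\mu(g)-Pg\},\ n\hat V(g)\Big)\to^d\left(\sigma_gN,\ \operatorname{var}(g)+\tau_g^2\,\frac{\chi^2_{L-1}}{L-1}\right),\tag{4.2}$$
*where $N$ is standard normal and independent of $\chi^2_{L-1}$. The second limit has mean $\sigma_g^2$.*

*(c) If, in addition, $\sigma_g>0$, the interval $\hat\mu(g)\pm t_{L-1,1-\gamma/2}\hat V(g)^{1/2}$ has limiting coverage at least $1-\gamma$. This limit tends to $1-\gamma$ as $L$ increases.*

The uniformity in Theorem 2 lets us treat estimating equations, including nonsmooth ones.

**Corollary 1.** *Assume the conditions of Theorem 2. Let the components of $\psi_\theta(z,y)$ belong to $\bar{\mathcal G}^*$ for all $\theta$ in a compact Euclidean set. Suppose that $\theta\mapsto P\psi_\theta$ is continuous and has a unique zero $\theta_0$, with nonsingular derivative $A$ there. Suppose also that $\|\psi_\theta-\psi_{\theta_0}\|\to0$ as $\theta\to\theta_0$.*

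*Let $\hat\theta^{(l)}$ satisfy $P^{(l)}\psi_{\hat\theta^{(l)}}=o_p(n^{-1/2})$, and let the within-imputation variance be the sandwich estimator with a consistent estimate of $A$. Then, for each vector $a$, parts (b) and (c) hold for the pooled estimator of $a^\top\theta_0$, with $g=-a^\top A^{-1}\psi_{\theta_0}$.*

These results are proved in Appendix C.

**Remark 2.** For $\mathcal G=\{1,y\}$, take $Z$ constant. Then (C2) reduces to $E(Y^2)<\infty$, and (C5) holds automatically. In the setting of Chen and Haziza (2019), Theorem 2 thus gives efficiency and a justification of Rubin's rule from one correct model of either kind. It needs neither $L\to\infty$ nor a density for the scores.

**Remark 3.** The imputer need not anticipate the particular analysis, because countably many classes can be merged. Let $\mathcal G^{(r)}$, $r\ge1$, have a common envelope $G$ and finite entropy integrals $I_r$, and put $c_r=2^{-r}/I_r$. At radius $\epsilon$, the zero function covers every $c_r\mathcal G^{(r)}$ with $c_r\le\epsilon$. The entropy integral of $\bigcup_rc_r\mathcal G^{(r)}$ is therefore at most $1+\sum_rc_rI_r=2$. When this union is protected, (4.1) holds uniformly within each $\mathcal G^{(r)}$.

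A parametric family computed by finitely many arithmetic operations, exponentials and comparisons is a VC class (Anthony and Bartlett (1999), Chapter 8), and there are countably many such formulas. One set of files can thus serve all their members that have rational parameters and are dominated by a multiple of $G$.

**Remark 4.** The comparison with Chen and Haziza (2019) needs three qualifications. First, we bound $p(X)$ away from zero, whereas they bound its conditional mean given the scores. Second, efficiency refers to the bound (2.2). When only an outcome model is correct, an estimator that relies on that model, theirs included, may have a smaller variance. Third, Step 2 is a pretest, and we claim no uniformity over laws. We have not studied finite-sample performance.

## 5. Limits of Donor Imputation

We now show that (2.4) cannot be weakened. If $P_0$ has a singular part with respect to $\Lambda\otimes F$, set $\kappa=\infty$ on a $(\Lambda\otimes F)$-null set that carries this part. Otherwise, take $\kappa$ finite everywhere. Let $\mathcal G_\kappa$ consist of the constant $1$ and the indicators $1(\kappa>t)$, $t=1,2,\ldots$. These sets are nested, so $\mathcal G_\kappa$ is a bounded VC class.

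**Theorem 3.** *Assume* (C1). *Let $w=w_n$ be any random donor matrices. They may depend on the data, on additional randomization, and on the true law.*

*(a) If (2.4) fails, then $\sup_{g\in\mathcal G_\kappa}|P^wg-P_n\phi_g|$ is not $o_p(n^{-1/2})$.*

*(b) Suppose that $P_0(\kappa>t)\asymp t^{-\alpha}$ as $t\to\infty$, where $0<\alpha\le1/2$. Then, for some $\epsilon>0$,*
$$\liminf_{n\to\infty}\Pr\Big(\sup_{g\in\mathcal G_\kappa}|P^wg-Pg|\ge\epsilon n^{-\alpha}\Big)\ge\frac34 .$$
*For such a law, if* (C2)–(C4) *hold with bounded $G$, the procedure of Section 3 satisfies $\sup_{g\in\mathcal G^*}|\hat\mu(g)-Pg|=O_p(n^{-\alpha})$.*

Theorems 2 and 3 give a characterization. Under (C1) and (C3), with one correct propensity score model, donor imputation can achieve (4.1) for every countable bounded VC class if and only if (2.4) holds. For the heavier power tails in part (b), the proposed procedure attains the best rate that can be guaranteed over such classes, without knowing $\alpha$.

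Every $\alpha\in(0,1/2]$ occurs. Let $p=1/2$, and let $Z=X$ be uniform on $(0,1)$. Cut $(0,1)$ into intervals with lengths $\lambda_j\propto j^{-1/(1-\alpha)}$, and let $Y$ be uniform on the interval that contains $X$. Then $\kappa=1/\lambda_j$ with probability $\lambda_j$, so $P_0(\kappa>t)\asymp t^{-\alpha}$.

Some restriction on the class of analyses is also unavoidable.

**Proposition 1.** *For every imputation procedure with fixed $L$ that uses only the observed data and independent randomization, there are a law with $p=1/2$ and binary $Y$, and a bounded function $g(X,Y)$, such that $\hat\mu(g)-Pg$ is not $O_p(n^{-1/2})$.*

Both results are proved in Appendix D.

## Appendix

Throughout, $C$ is a constant that may change from line to line and does not depend on $n$.

### A: Regularity conditions

For a countable class $\mathcal F$ with envelope $\Phi$, define the uniform entropy integral
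$$I(\delta)=\int_0^\delta\sup_Q\big\{1+\log N(\epsilon\|\Phi\|_{Q,2},\mathcal F,L_2(Q))\big\}^{1/2}d\epsilon .$$
Here $N$ is the covering number, and $Q$ ranges over the probability measures with $0<Q\Phi^2<\infty$. Restricting $Q$ to finitely supported measures changes only constants. VC-subgraph classes have $I(1)<\infty$.

Consider possibly random classes $\mathcal F_n$, with envelopes $\Phi_n$, and possibly random laws $\bar P_n$. We call the sequence *tame* under $\bar P_n$ if two conditions hold. First, the entropy integrals are bounded by one nonrandom function $I_0$, with $I_0(1)<\infty$ and $I_0(0+)=0$. Second, for each $\epsilon>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\big[\bar P_n\{\Phi_n^21(\Phi_n>M)\}>\epsilon\big]=0 .$$

Conditions (C3) and (C4) apply to the fits from each half.

**(C1).** Condition (2.1) holds, and $\Pr(R=0)>0$.

**(C2).** The class $\mathcal G$ is countable, contains $1$, and has $I(1)<\infty$ for an envelope $G(z,y)=G_1(z)+G_2(y)$, where $G_1\ge1$, $G_2\ge0$ and $PG^2<\infty$.

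**(C3).** Each $\hat p^j$ takes values in $[0,1]$, and $\|\hat p^j-p^j\|\to^p0$ for a nonrandom $p^j$. The model is called correct if $p^j=p$ almost surely. In that case, $\|\hat p^j-p\|=O_p(n^{-1/2})$, and $\Pr(\operatorname{ess\,inf}\hat p^j\ge c')\to1$ for some $c'>0$.

**(C4).** For each $k$ and $g\in\mathcal G_k$, $\|\hat m_g^k-m_g^k\|\to^p0$ for a nonrandom $m_g^k\in L_2(P)$. The model is called correct if $m^k_g=m_g$ almost surely for all $g\in\mathcal G_k$. In that case, $\sup_{g\in\mathcal G_k}\|\hat m^k_g-m_g\|=O_p(n^{-1/2})$, and $\{\hat m_g^k:g\in\mathcal G_k\}$ is tame under $P$.

**(C5).** The density (2.3) exists, and $t^{1/2}P_0\{\bar G^21(\kappa>t)\}\to0$ as $t\to\infty$, where $\bar G=G+E(G\mid Z,R=0)$.

Tameness in (C4) is automatic for a mean model when $\mathcal G_k=\{h(z)y\}$, with $h$ in a bounded VC class. It is also automatic for a fitted conditional distribution when $G$ is bounded, by the kernel property in Appendix B.

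To verify (C5), note that (2.1) gives $P_0(Y\in B)\le F(B)/\{c\Pr(R=0)\}$ for all $B$. Hence
$$\text{the law of }Y\text{ under }P_0\text{ has a density }r\le C\text{ with respect to }F.\tag{A.1}$$
If $Z$ or $Y$ takes finitely many values, it follows that $\kappa$ is bounded, and (C5) holds.

Suppose instead that $Y$ has a bounded conditional Lebesgue density given $X$. Let $f_0$ be its marginal density under $P_0$. By (A.1), $\kappa\le C/f_0(y)$, so $P_0\kappa^a\le C\int f_0^{1-a}$ for $0<a<1$. By Hölder's inequality, this integral is finite for $a=1/2$ if $E(Y^2)<\infty$, and for $a=3/4$ if $E(Y^4)<\infty$. Now (C5) follows from $P_0(\bar G^2\kappa^{1/2})<\infty$. It therefore holds if $G$ is bounded and $E(Y^2)<\infty$, and also if $PG^6+E(Y^4)<\infty$.

### B: Preliminary lemmas

We cite van der Vaart and Wellner (1996) as VW. A fixed countable class with $I(1)<\infty$ is Glivenko–Cantelli if its envelope is integrable, and Donsker if its envelope is square integrable (VW, Theorems 2.4.3 and 2.5.2). Up to constants, bounds on $I$ are preserved by finite unions, sums, products, absolute values, and fixing one argument, with the natural envelopes.

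We also use the following *kernel property*. If $Q$ is a sub-Markov kernel, Jensen's inequality shows that $\{Qf:f\in\mathcal F\}$, with envelope $(Q\Phi^2)^{1/2}$, inherits the entropy bound of $\mathcal F$. Suppose further that random kernels $Q_n$ satisfy $E(\bar PQ_nf)\le\lambda f$ for all $f\ge0$, where $\bar P$ and $\lambda$ are fixed measures and $\lambda\Phi^2<\infty$. Then $\{Q_nf\}$ is tame under $\bar P$. This follows from $x1(x>2M)\le2(x-M)_+$ and $(Q_n\Phi^2-M)_+\le Q_n(\Phi^2-M)_+$.

**Lemma 1.** *Let $O_1,\ldots,O_N$ be independent with average law $\bar P$, and put $\mathbb Gf=N^{-1/2}\sum_i\{f(O_i)-Ef(O_i)\}$.*

*(a) $E\sup_{\mathcal F}|\mathbb Gf|^2\le C\,I(1)^2\,\bar P\Phi^2$.*

*(b) If $N\to\infty$, $\mathcal F_n$ is tame under $\bar P_n$, and $\sup_{\mathcal F_n}\bar P_nf^2\to^p0$, then $\sup_{\mathcal F_n}|\mathbb Gf|\to^p0$. The classes and laws may depend on auxiliary data, in which case independence and expectations are conditional on those data.*

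*Proof.* Let $\|\cdot\|_N$ be the empirical $L_2$ norm, and let $s=\sup_{\mathcal F}\|f\|_N$. Symmetrization and Dudley's bound give, for $q=1,2$,
$$E\sup_{\mathcal F}|\mathbb Gf|^q\le C\,E\big\{\|\Phi\|_N\,I(s/\|\Phi\|_N)\big\}^q .$$
See the proof of Theorem 2.14.1 in VW; neither step needs identical distributions. Part (a) follows.

By concavity, $I(u)\le I(\delta)(1+u/\delta)$, and so
$$E\sup_{\mathcal F}|\mathbb Gf|\le C\,I(\delta)\big\{(\bar P\Phi^2)^{1/2}+\delta^{-1}(Es^2)^{1/2}\big\}.$$
Applying (a) to $\{f^21(\Phi\le M)\}$ gives
$$Es^2\le\sup_{\mathcal F}\bar Pf^2+C\,I(1)M^2N^{-1/2}+\bar P\{\Phi^21(\Phi>M)\}.$$
For (b), use these bounds conditionally, and let $n\to\infty$, $M\to\infty$ and $\delta\to0$, in that order. ∎

**Lemma 2.** *Under* (C1) *and* (C2), *we have $\Pr(\inf\hat p^0\ge c/2)\to1$, $\|\hat p^0-p\|\to^p0$, and $\sup_{\mathcal G}\|\hat m_g^0-m_g\|\to^p0$. Moreover, $\{\hat m_g^0\}$ is tame under $P$.*

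*Proof.* Given the covariates, Chernoff's inequality and a union bound show that $\Pr(\inf\hat p^0<c/2)\le n\exp\{-c(\log n)^2/8\}$.

Histogram regression with side $h\to0$ and $nh^d\to\infty$ is $L_2$-consistent for every law with a square-integrable response (Györfi et al. (2002), Theorem 4.2). A bounded set meets $O(n^{1/2})$ cubes, so the cubes with fewer than $(\log n)^2$ units have total probability $o_p(1)$. Hence $\|\hat p^0-p\|\to^p0$. Applying the same theorem to the respondents, and using (2.1), gives $\|\hat m^0_g-m_g\|\to^p0$ for each $g$.

Write $\hat m_f^0=\Pi f$, where $\Pi$ is a sub-Markov kernel. For $f\ge0$, summing over the cubes $A$ gives
$$E(P\Pi f)\le\sum_AP(A)E(f\mid X\in A,R=1)\le c^{-1}Pf.\tag{B.1}$$
The kernel property now gives tameness.

It remains to prove uniformity in $g$. Let the training half have size $N$ and empirical measure $P_N$, with $N_A$ respondents in $A$. For $f=g-g'$ and $t\ge2/c$, Jensen's inequality gives
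$$\|\Pi f\|^2\le tP_Nf^2+4\sum_AP(A)\,1\{0<N_A<NP(A)/t\}\,\Pi G^2(A).$$
The event in the sum requires $EN_A>ct$ and $N_A<EN_A/2$. By Chebyshev's inequality, its probability is at most $4/(ct)$. Conditioning on $N_A$, as in (B.1), shows that the sum has expectation at most $C/t$.

The class $\{(g-g')^2\}$ is Glivenko–Cantelli. Taking $t=1/\delta$, we see that $\sup_{\|g-g'\|\le\delta}\|\Pi(g-g')\|^2$ is at most $\delta+o_p(1)$ plus a nonnegative variable with mean at most $C\delta$. Also, $\|m_g-m_{g'}\|\le\|g-g'\|$. Take a finite $\delta$-net of $\mathcal G$, and let $\delta\to0$. ∎

Put $\beta_l=\{1+\zeta^{(l)}(1-p)^{1/2}\}/p$, and define $T^\circ_l(g)=P_n(m_g+R\beta_le_g)$.

**Lemma 3.** *Under* (C1)–(C4), *the retained models are exactly the correct ones with probability tending to one. Moreover,*
$$\sup_{\mathcal G^*}|T_l(g)-T_l^\circ(g)|=o_p(n^{-1/2}),\qquad \sup_{\mathcal H}|P_n(Rf/\hat p)-Pf|\to^p0 .$$

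*Proof.* For a correct outcome model, the statistic in Step 2 is at most
$$\sup_{g,x}|P_n\{Re_g1(X\le x)\}|+\sup_gP_n|\hat m_g^k-m_g| .$$
Both terms are $O_p(n^{-1/2})$, by (C4) and Lemma 1(a), applied to each half given the other.

For an incorrect model, there are $g$ and a rational $x$ with $P\{p(m_g-m_g^k)1(X\le x)\}\ne0$, because these orthants determine a finite signed measure. The corresponding sample average converges to this number, so the model is rejected with probability tending to one. The propensity score models are treated in the same way.

We may thus assume that $\hat p$ and $\hat m_g$ come from nonrandomly chosen models, and that $\hat p$ is bounded away from zero. The class $\mathcal G^*$ splits into finitely many pieces, on each of which $\hat m_g$ comes from one source. By Lemma 2, both $\|\hat p-p\|$ and $\sup_g\|\hat m_g-m_g\|$ are $o_p(1)$ on each piece. By the definition of $\mathcal G^*$, one of them is $O_p(n^{-1/2})$.

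Let $\hat\beta_l$ be $\beta_l$ with $\hat p$ in place of $p$. Then $T_l(g)-T_l^\circ(g)=P_nf_g$, where
$$f_g=(1-R\hat\beta_l)(\hat m_g-m_g)+R(\hat\beta_l-\beta_l)e_g .$$
Given the training half, $Pf_g=P\{(1-p/\hat p)(\hat m_g-m_g)\}$. By the Cauchy–Schwarz inequality, this is $o_p(n^{-1/2})$ uniformly in $g$.

The class $\{f_g\}$ is tame, because $|\hat\beta_l|+|\beta_l|\le C(1+|\zeta^{(l)}|)$ and $\zeta^{(l)}$ is independent of the data. Also, $\sup_gPf_g^2\to^p0$, by dominated convergence and the square-integrable envelope of $\{e_g\}$. Lemma 1(b) gives the first claim.

For the second, $P_n(R|1/\hat p-1/p|G^2)\to^p0$ by dominated convergence and a conditional Markov inequality. The class $\{Rf/p:f\in\mathcal H\}$ is Glivenko–Cantelli, and $P(Rf/p)=Pf$. ∎

The next lemma describes random rounding. Let $\nu f=P\{(1-R)f\}$. Given a donor matrix $w$, let $w^*$ be a random assignment with independent rows and mean $w$. Put
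$$\Xi_n(g)=n^{1/2}(\nu^{w^*}g-\nu^wg).$$
We write $\|\cdot\|_{\mathcal G}$ and $\|\cdot\|_{\mathcal H}$ for supremum norms.

**Lemma 4.** *Assume* (C1) *and* (C2). *Consider a nonrandom sequence of samples and donor matrices with $\|\nu^w-\nu\|_{\mathcal H}\to0$.*

*(a) $\|\nu^{w^*}-\nu^w\|_{\mathcal H}\to^p0$.*

*(b) If the covariances of $\Xi_n$ converge, then $\Xi_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with the limiting covariance.*

*(c) In any case, $\liminf_n\Pr(\|\Xi_n\|_{\mathcal G}<\epsilon)>0$ for each $\epsilon>0$.*

*Proof.* The imputed pairs are independent, with average law $(n/n_m)\nu^w$, and $n_m/n=\nu^w1\to\Pr(R=0)$. Because $\mathcal H$ contains the functions $G^21(G>M)$, the function $G^2$ is uniformly integrable under these laws. Truncation at $G\le M$ and Lemma 1(a) give (a).

Uniform integrability also gives Lindeberg's condition. Furthermore,
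$$\nu^w(g-g')^2\le\|g-g'\|^2+4\|\nu^w-\nu\|_{\mathcal H}.$$
Lemma 1(b) therefore applies to $\{g-g':\|g-g'\|\le\delta_n\}$, for any $\delta_n\to0$. Thus $\Xi_n$ is asymptotically equicontinuous on the totally bounded set $\mathcal G$, which proves (b).

Because $\mathcal G$ is countable and the covariances are bounded, every subsequence has a further subsequence to which (b) applies. The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace (Bogachev (1998), Theorem 3.6.1). It therefore contains zero, and (c) follows from the portmanteau theorem. ∎

We next construct a donor matrix from the true law. It is used only in the proofs, and it resembles the fractional hot deck weights of Kim and Yang (2014). Choose $\kappa$ so that $\int\kappa(z,y)F(dy)=1$ for all $z$, and define
$$u_g(z)=\int\kappa(z,y)g(z,y)F(dy),\qquad h_g=g-u_g,\qquad b_g(y)=\int\kappa(z,y)h_g(z,y)\Lambda(dz).$$
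Also define
$$\Gamma(g,g')=\nu(h_gh_{g'}),\qquad \omega=\frac{\Pr(R=0)}{\Pr(R=1)},\qquad \rho_n=P_0\{\bar G^2\min(\kappa/n,1)\}.$$
The class $\{h_g\}$ has envelope $\bar G=\bar G_1(z)+G_2(y)$, where $\bar G_1=2G_1+u_{G_2}$.

We have $b_g(y)=r(y)E(h_g\mid Y=y,R=0)$. By (A.1) and the kernel property, $\{Rb_g\}$ is Donsker, with
$$Fb_g=0,\qquad Fb_g^2\le C\,\Gamma(g,g).\tag{B.2}$$
Dominated convergence gives $\rho_n\to0$. Under (C5),
$$\rho_n=\frac1n\int_0^nP_0\{\bar G^21(\kappa>t)\}\,dt=o(n^{-1/2}).\tag{B.3}$$

**Lemma 5.** *Assume* (C1), (C2), *and the existence of the density (2.3). There are donor matrices $w^\circ$ with the following properties.*

*(a) Uniformly in $g\in\mathcal G$,*
$$\nu^{w^\circ}g=P_n\{(1-R)u_g+\omega Rb_g\}+o_p(n^{-1/2})+O_p(\rho_n).$$

*(b) $\|\nu^{w^\circ}-\nu\|_{\mathcal H}\to^p0$.*

*(c) For $w=w^\circ$, each conditional covariance of $\Xi_n$ converges in probability to the corresponding value of $\Gamma$.*

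*Proof.* Condition on $R_1,\ldots,R_n$, and work on the event, of probability tending to one, that $n_r\ge cn/2$ and $n_m\ge n\Pr(R=0)/2$. The donors' values of $Y$ and the recipients' values of $Z$ are then independent samples from $F$ and $\Lambda$. Denote their empirical measures by $F_n$ and $\Lambda_n$.

Put $\kappa_n=\kappa1(\kappa\le n)$ and $S(z)=F_n\kappa_n(z,\cdot)$. Define a Markov kernel by
$$Q_nf(z)=\begin{cases}F_n\{\kappa_n(z,\cdot)f(z,\cdot)\}/S(z),&S(z)\ge1/2,\\ F_nf(z,\cdot),&S(z)<1/2.\end{cases}$$
Row $i$ of $w^\circ$ consists of the weights of this kernel at $Z_i$, so that $\nu^{w^\circ}f=(n_m/n)\Lambda_nQ_nf$.

Let $N_g(z)=F_n\{\kappa_n(z,\cdot)h_g(z,\cdot)\}$ and $N^*=\sup_g|N_g|$. Let $\rho_n(z)=\int\kappa\min(\kappa/n,1)\bar G^2dF$, whose $\Lambda$-integral is $\rho_n$.

Because $\int\kappa h_g\,dF=0$ and $\int\kappa\,dF=1$, the Cauchy–Schwarz inequality gives $\{EN_g(z)\}^2\le\int\kappa1(\kappa>n)\bar G^2dF$. Lemma 1(a) bounds $E\sup_g|N_g(z)-EN_g(z)|^2$ by $Cn^{-1}\int\kappa_n^2\bar G^2dF$. The same bias and variance calculation applies to $S-1$. Thus
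$$EN^*(z)^2\le C\rho_n(z),\qquad \bar G_1(z)^2\,E\{S(z)-1\}^2\le C\rho_n(z).\tag{B.4}$$
Treating the cases $S\ge1/2$ and $S<1/2$ separately, we obtain
$$\sup_g|Q_nh_g-N_g|\le2|S-1|N^*+4(S-1)^2(\bar G_1+F_nG_2),$$
$$\sup_g|Q_nh_g|\le2N^*+2|S-1|(\bar G_1+F_nG_2).$$
Now $\bar G_1\ge1$ and $F_nG_2=O_p(1)$. Hence (B.4) and the Cauchy–Schwarz inequality give
$$\Lambda\sup_g|Q_nh_g-N_g|=O_p(\rho_n),\qquad\Lambda\sup_g|Q_nh_g|^2=O_p(\rho_n).\tag{B.5}$$
For $f\ge0$, we also have
$$E(\Lambda Q_nf)\le2P_0f+(\Lambda\otimes F)f.\tag{B.6}$$
The right side is finite for $f=\bar G^2$, because $\bar G$ is additive.

*Part (a).* By (B.6) and the kernel property, $\{Q_nh_g\}$ is tame under $\Lambda$. By (B.5) and Lemma 1(b), applied given the donors,
$$\sup_g|(\Lambda_n-\Lambda)Q_nh_g|=o_p(n^{-1/2}).$$
Next, $E\sup_g|\Lambda N_g-F_nb_g|\le P_0\{\bar G1(\kappa>n)\}\le\rho_n$. Together with (B.5), this shows that, uniformly in $g$,
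$$\Lambda_nQ_nh_g=F_nb_g+o_p(n^{-1/2})+O_p(\rho_n).$$
Finally, $Q_ng=u_g+Q_nh_g$ and $(n_m/n)F_nb_g=(n_m/n_r)P_n(Rb_g)$. Part (a) follows because $n_m/n_r\to^p\omega$ and $\sup_g|P_n(Rb_g)|=O_p(n^{-1/2})$.

*Part (b).* Fix $M$. The derivation of (B.5) also applies to $\{f1(G\le M):f\in\mathcal H\}$, with a constant envelope. On this class, a conditional Markov inequality gives $\nu^{w^\circ}f=P_n\{(1-R)u_f\}+o_p(1)$ uniformly. By the Glivenko–Cantelli property, this converges uniformly to $\nu f$. By (B.6), the expected contribution of $G>M$ is bounded by a quantity that is free of $n$ and tends to zero as $M\to\infty$.

*Part (c).* The covariance equals $\nu^{w^\circ}(gg')-(n_m/n)\Lambda_n(Q_ng\,Q_ng')$. By (b) and (B.5), it converges in probability to $\nu(gg')-\nu(u_gu_{g'})=\Gamma(g,g')$. ∎

Under (C5), the matrix $w^\circ$ misses the target by an amount of order $n^{-1/2}$. The last lemma shows that a suitable rounding of $w^\circ$ cancels this error over the whole class.

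**Lemma 6.** *Under* (C1), (C2) *and* (C5),
$$\min_w\big\{n^{1/2}\|P^w-T_l^\circ\|_{\mathcal G}+\|\nu^w-\nu\|_{\mathcal H}\big\}\to^p0,$$
*where the minimum is over all assignments.*

*Proof.* Let $\Delta_n=n^{1/2}(T_l^\circ-P^{w^\circ})$. By Lemma 5(a) and (B.3), $\Delta_n(g)=n^{1/2}P_n\eta_g+o_p(1)$ uniformly in $g$, where
$$\eta_g=(1-R)(m_g-u_g)+R(\beta_l-1)e_g-\omega Rb_g .$$
These functions have mean zero and form a Donsker class. Hence $\Delta_n$ converges weakly to a tight centered Gaussian process $W'$, with covariance $\Gamma'$, say.

By (2.1),
$$\Gamma(g,g)=P\{(1-R)(m_g-u_g)^2\}+P\{(1-p)e_g^2\}.$$
Because $\operatorname{var}(\zeta^{(l)})\le1$, we also have $P\{R(\beta_l-1)^2e_g^2\}\le(2/c)P\{(1-p)e_g^2\}$. Together with (B.2), these give
$$\Gamma'(g,g)\le C\,\Gamma(g,g).\tag{B.7}$$
All the maps involved are linear in $g$, so (B.7) holds on the linear span of $\mathcal G$.

Let $W$ be the tight centered Gaussian process with covariance $\Gamma$. It exists because $\{(1-R)h_g\}$ is Donsker. Its support $\mathcal S$ is a separable closed linear subspace of $\ell^\infty(\mathcal G)$. Because $\mathcal G$ is countable, $\mathcal S$ is also a measurable subset of $\mathbb R^{\mathcal G}$.

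By (B.7), there is a centered Gaussian element $W''$ of $\mathbb R^{\mathcal G}$, independent of $W'$, with covariance $C\Gamma-\Gamma'$. Both $W'+W''$ and $W'-W''$ have the law of $C^{1/2}W$, so both lie in $\mathcal S$ almost surely. So does their average $W'$.

Fix $\epsilon>0$. By separability, there is a finite set $\mathcal S_0\subset\mathcal S$ with $\Pr\{\operatorname{dist}(W',\mathcal S_0)<\epsilon\}>1-\epsilon$. By the portmanteau theorem,
$$\liminf_n\Pr\{\operatorname{dist}(\Delta_n,\mathcal S_0)<\epsilon\}\ge1-\epsilon.\tag{B.8}$$

Every subsequence has a further subsequence along which the countably many limits in Lemma 5(b) and (c) hold almost surely. Along it, Lemma 4 applies conditionally on the data, with $w=w^\circ$. For $s\in\mathcal S_0$, the conditional probability of
$$\|\Xi_n-s\|_{\mathcal G}<\epsilon,\qquad\|\nu^{w^*}-\nu\|_{\mathcal H}<\epsilon\tag{B.9}$$
has lower limit at least $\Pr(\|W-s\|_{\mathcal G}<\epsilon)$. This is positive because $s$ is in the support.

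Consequently, with probability tending to one, every $s\in\mathcal S_0$ admits an assignment that satisfies (B.9). On the event in (B.8), take the assignment for the $s$ nearest to $\Delta_n$. Because $n^{1/2}(P^{w^*}-T_l^\circ)=\Xi_n-\Delta_n$, the quantity in the lemma is then below $3\epsilon$. ∎

### C: Proofs of Theorems 1 and 2 and Corollary 1

We first show that the assignment kept in Step 5 satisfies
$$D_l\to^p0.\tag{C.1}$$
The class $\{Rf:f\in\mathcal H\}$ is Glivenko–Cantelli. By Lemma 3, the second term of (3.2) therefore equals $\|\nu^w-\nu\|_{\mathcal H}+o_p(1)$, uniformly in $w$. Lemmas 3 and 6 then give $\inf_wD_l(w)\to^p0$. Hence $D_l(\hat w^{(l)})\to^p0$ and $\|\nu^{\hat w^{(l)}}-\nu\|_{\mathcal H}\to^p0$.

Given any subsequence, pass to a further one along which these two limits hold almost surely, and condition on the data and the multipliers. By Lemma 4(a) and (c), the probability that one draw in Step 5 has $D_l\le D_l(\hat w^{(l)})+2\epsilon$ has a positive lower limit. The conditional probability that all $n$ draws fail thus tends to zero. Bounded convergence gives (C.1).

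*Proof of Theorem 1.* Apply (C.1) to the second term of (3.2), and use Lemma 3. ∎

*Proof of Theorem 2.* By (C.1) and Lemma 3,
$$\sup_{g\in\mathcal G^*}\left|P^{(l)}g-P_n\phi_g-P_n\left\{\zeta^{(l)}R\,\frac{(1-p)^{1/2}}{p}\,e_g\right\}\right|=o_p(n^{-1/2}).\tag{C.2}$$
By dominated convergence, the suprema in (C.2) and in Theorem 1 are unchanged when pointwise limits are included. Averaging (C.2) over $l$ removes the last term and gives (4.1). The class $\{\phi_g\}$ is Donsker, which completes the proof of (a).

For (b), put $M_l=n^{1/2}P_n\{\xi^{(l)}R(1-p)^{1/2}e_g/p\}$. By the multivariate central limit theorem, $n^{1/2}(P_n\phi_g-Pg),M_1,\ldots,M_L$ converge jointly to independent centered normal variables, with variances $\sigma_g^2,\tau_g^2,\ldots,\tau_g^2$. By (C.2) and linearity,
$$n\left(1+\frac1L\right)B_L(g)=\frac1{L-1}\sum_{l=1}^L(M_l-\bar M)^2+o_p(1).$$
Theorem 1 gives $n\bar U_L(g)\to^p\operatorname{var}(g)$. This proves (4.2).

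For (c), let $u=\operatorname{var}(g)/\sigma_g^2$, $Q=\chi^2_{L-1}/(L-1)$, and $\Psi(s)=\Pr(|N|\le t_{L-1,1-\gamma/2}\,s^{1/2})$. The function $\Psi$ is concave, so the limiting coverage satisfies
$$E\Psi\{u+(1-u)Q\}\ge u\Psi(1)+(1-u)E\Psi(Q)\ge1-\gamma .$$
As $L\to\infty$, $Q\to^p1$ and the $t$ quantile tends to the normal quantile. ∎

*Proof of Corollary 1.* By Theorem 1, $P^{(l)}\psi_\theta$ converges uniformly to $P\psi_\theta$, so $\hat\theta^{(l)}\to^p\theta_0$. By (C.2), $n^{1/2}(P^{(l)}-P)$ is asymptotically equicontinuous on $\bar{\mathcal G}^*$ with respect to $\|\cdot\|$. Hence
$$P\psi_{\hat\theta^{(l)}}=-P^{(l)}\psi_{\theta_0}+o_p(n^{-1/2}).$$
Because $A$ is nonsingular, $\hat\theta^{(l)}-\theta_0=-A^{-1}P^{(l)}\psi_{\theta_0}+o_p(n^{-1/2})$. By Theorem 1, the middle factor of the sandwich converges to $P(\psi_{\theta_0}\psi_{\theta_0}^\top)$. Theorem 2 now applies. ∎

### D: Proofs of Theorem 3 and Proposition 1

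*Proof of Theorem 3.* Let $g_n=1(\kappa>8n)$ and $s_n=\nu g_n$. By the definition of $\kappa$, $(\Lambda\otimes F)g_n\le P_0g_n/(8n)$. Every donor matrix satisfies
$$\nu^wg_n\le\frac1n\sum_{i\in s_m}\sum_{j\in s_r}g_n(Z_i,Y_j).$$
The right side does not depend on $w$. Its expectation is at most $n\Pr(R=0)(\Lambda\otimes F)g_n\le s_n/8$. By Markov's inequality, with probability at least $3/4$, we have $\nu^wg_n\le s_n/2$ for all $w$.

On the other hand,
$$\phi_{g_n}-Rg_n=(1-R)m_{g_n}+R(1/p-1)e_{g_n}$$
has mean $s_n$ and second moment at most $s_n/c$. Along any sequence with $ns_n\to\infty$, Chebyshev's inequality shows that its sample average exceeds $3s_n/4$ with probability tending to one. Along such a sequence,
$$\Pr\big(P_n\phi_{g_n}-P^wg_n\ge s_n/4\big)\ge3/4-o(1).\tag{D.1}$$
If (2.4) fails, monotonicity of the tail gives a subsequence on which $n^{1/2}s_n$ is bounded away from zero. This proves (a).

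In (b), $s_n\asymp n^{-\alpha}$. Also, $\kappa$ is finite, so $\operatorname{var}(\phi_{g_n})\le Pg_n/c\to0$. Thus $P_n\phi_{g_n}-Pg_n=o_p(n^{-1/2})$, and (D.1) gives the lower bound.

For the upper bound, the integral in (B.3) gives $\rho_n=O(n^{-\alpha})$. By Lemmas 3 and 5,
$$D_l(\hat w^{(l)})\le D_l(w^\circ)+1/n=O_p(1+n^{1/2}\rho_n).$$
Because $G$ is bounded, Lemma 1(a) shows that the first draw in Step 5 increases $D_l$ by at most $O_p(1)$. The draw that is kept does at least as well. Finally, $\sup_{\mathcal G^*}|T_l(g)-Pg|=O_p(n^{-1/2})$, by Lemma 3 and the Donsker property. The total error is $O_p(n^{-1/2}+\rho_n)=O_p(n^{-\alpha})$. ∎

*Proof of Proposition 1.* We use the random labeling argument of Devroye (1982). Let $\Pr(X=x)=\pi_x\propto x^{-3/2}$ on the positive integers, and let $p=1/2$. For a binary sequence $b$, set $Y=b_X$ and $g_b(x,y)=1(y\ne b_x)$. Then $Pg_b=0$.

Let $U_n$ count the nonrespondents whose value of $X$ occurs only once in the sample. Summing over $x>n^{2/3}$ gives
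$$EU_n=\frac n2\sum_x\pi_x(1-\pi_x)^{n-1}\ge n^{2/3}/C .$$
Changing one unit changes $U_n$ by at most two. The Efron–Stein inequality gives $\operatorname{var}(U_n)\le Cn$, so $U_n/EU_n\to^p1$.

Now let the $b_x$ be independent fair coins. Given the observed data and the imputer's randomization, the outcomes of these $U_n$ units are still independent fair coins. The number of them imputed wrongly in the first file is therefore stochastically at least a binomial$(U_n,1/2)$ variable. Hence $\Pr\{\hat\mu(g_b)>n^{-5/12}\}\to1$ under the mixture over $b$.

If $\hat\mu(g_b)=O_p(n^{-1/2})$ held for every $b$, dominated convergence would make this probability tend to zero, a contradiction. ∎
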